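\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eql}{\stackrel{\mathrm{law}}{=}}
\newcommand{\gauss}{\mathrm{N}(0,I_{d\times d})}

\title{The Gaussian Polar Decomposition Follows\\ from Swapping Two Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random vector is a standard Gaussian exactly when its magnitude has the $\chi_d$ law, its direction is uniform, and the two are independent. This classical theorem underlies the PolarReg regularizer of Das and Chaudhari. The usual proofs deduce it from integration in polar coordinates, Haar measure, uniqueness of the invariant measure on the sphere, or Fourier uniqueness. We give a proof that needs none of these. Swapping the lengths of two vectors shows, in one line, that the two laws in question agree on every ball. Adding a little noise then shows that they are equal. The same noise argument also proves that the law of pairwise inner products identifies uniform directions.
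\end{abstract}

\section{Introduction}

LeJEPA~\cite{lejepa} trains an encoder while pushing the law of its embeddings toward $\gauss$. Das and Chaudhari~\cite{das} split this target into a condition on magnitudes, a condition on directions, and an independence condition. Their regularizer, PolarReg, keeps the first two. The splitting is justified by Theorem~1 of their paper, the polar decomposition of the Gaussian.

In symbols, let $g\sim\gauss$, and let $a$ be uniform on the unit sphere $S^{d-1}$ and independent of $g$. The theorem amounts to
\begin{equation}
    g \eql \norm{g}\,a.
    \label{eq:goal}
\end{equation}
Das and Chaudhari point out that the result is standard. They quote \cite[Theorem~1.5.6]{muirhead}, by which a nonzero, orthogonally invariant random vector has a uniform direction that is independent of its magnitude. The work lies in that statement, and its textbook proof in turn quotes the uniqueness of the invariant probability measure on the sphere.
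\textbf{The main contribution of this note is a proof of \eqref{eq:goal} from a reflection, Fubini's theorem and one limit (Secs.~\ref{sec:polar} and~\ref{app:polar}).}
It gives both implications of the theorem at once, for every $d\geq1$.

The closest earlier argument is that of Schoenberg~\cite{schoenberg}, who exchanges the roles of two invariant vectors inside a characteristic function. We make his exchange inside a distance. This change removes the need for Fourier analysis (Sec.~\ref{sec:compare}).

PolarReg tests directions through their pairwise inner products. That this test identifies the uniform law is the other theorem of \cite{das}, Theorem~B.2, whose converse part is quoted from Jiang and Pham~\cite{jiang}.
\textbf{As a by-product, we get a short self-contained proof of that theorem as well (Secs.~\ref{sec:inner} and~\ref{app:inner}).}
Neither theorem is new. Sec.~\ref{app:related} credits the sources of the ideas that we use.

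\section{Methods}

\subsection{Distances to fixed points give the polar decomposition}
\label{sec:polar}

As in \cite{das}, $\chi_d$ is the law of the square root of a sum of $d$ squared independent $\mathrm{N}(0,1)$ variables, that is, the law of $\norm{g}$. The uniform law on $S^{d-1}$ is normalized surface measure; for $d=1$ it puts mass $1/2$ on each of $\pm1$. We use only that it is invariant under orthogonal maps.

\begin{theorem}[Gaussian polar decomposition {\cite[Theorem~1]{das}}]
\label{thm:polar}
Let $d\geq1$, and let $u$ be an almost surely nonzero random vector in $\reals^d$. Put $\rho=\norm{u}$ and $\hat u=u/\rho$. Then $u\sim\gauss$ exactly when all of the following hold: (i) $\rho\sim\chi_d$; (ii) $\hat u$ is uniform on $S^{d-1}$; (iii) $\rho$ is independent of $\hat u$.
\end{theorem}

The full proof is in Sec.~\ref{app:polar}. To see the idea, picture two rods hinged at the origin. If we swap their lengths and keep their directions, the distance between their tips stays the same. Let the rods be $g$ and a fixed vector $x$. Since $g$ has no preferred direction, we can turn $x$ toward $a$ without changing the law of this distance. Now swap the lengths, so that one rod becomes $\norm{g}a$. Since $a$ has no preferred direction either, we can turn the other rod back to $x$.

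So $g$ and $\norm{g}a$ are equally likely to lie within $\varepsilon$ of $x$. Up to a constant, this probability is the density at $x$ of the vector plus noise drawn uniformly from a ball of radius $\varepsilon$. The two noisy vectors therefore have the same law, and $\varepsilon\to0$ gives \eqref{eq:goal}.

\subsection{Working with distances removes the quoted theorem}
\label{sec:compare}

\begin{table}[t]
\centering
\caption{\textbf{Each standard proof of Theorem~\ref{thm:polar} rests on a further result.} The right column lists what is needed beyond basic measure theory and linear algebra.}
\label{tab:routes}
\smallskip
\begin{tabular}{ll}
\toprule
Route & Result that must be quoted or proved first \\
\midrule
Factor the density & Integration in polar coordinates \\
Condition on the magnitude & Uniqueness of the invariant law on $S^{d-1}$ \\
Apply a random rotation & Existence of Haar measure on $O(d)$ \\
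Compare projections & Fourier uniqueness, or Cram\'er--Wold \\
\midrule
Compare distances (this note) & Balls determine a law (Lemma~\ref{lem:balls}, four sentences) \\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:routes} lists the standard routes. The saving is easiest to see against Schoenberg's. In our notation, his computation reads
\[
    \inner{g}{x}\eql\norm{x}\inner{g}{a}\eql\inner{\norm{g}a}{x}.
\]
It shows that the two vectors have the same characteristic function, and one must still prove that this function determines the law. A standard proof of that fact has three steps: add small noise, recover the density of the noisy vector by Fourier inversion, and remove the noise. Our computation with distances is just as short, and it yields the noisy density directly. \textbf{The inversion step disappears, and no step is added in its place.}

\paragraph{The gain is in the complete argument.}
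A proof that may quote one of the first four results in Table~\ref{tab:routes} can be as short as ours on the page, or shorter. Also, if the uniform law is \emph{defined} through volumes of cones, the polar integration formula follows by scaling~\cite[Theorem~2.49]{folland}, and this gives another short elementary proof. That route needs a further argument to identify cone measure with surface measure. Our proof applies unchanged to either definition, and it does not need the vector to have a density (Remark~\ref{rem:general}).

\subsection{The same noise argument identifies uniform directions}
\label{sec:inner}

For $d\geq2$, let $\mathcal{C}_d$ be the law on $(-1,1)$ with density proportional to $(1-s^2)^{(d-3)/2}$. It is the image of $\mathrm{Beta}\bigl(\frac{d-1}{2},\frac{d-1}{2}\bigr)$ under $t\mapsto2t-1$, so it has mean $0$ and variance $1/d$.

\begin{theorem}[Inner products identify the uniform law {\cite[Theorem~B.2]{das}}]
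\label{thm:inner}
Let $d\geq2$, and let $\hat u,\hat u'$ be independent points of $S^{d-1}$ with a common law. This law is uniform exactly when $\inner{\hat u}{\hat u'}\sim\mathcal{C}_d$.
\end{theorem}

Sec.~\ref{app:inner} has the proof. After noise is added to $\hat u$ and to $a$, the squared $L^2$ distance between their densities expands into three terms. Each depends only on the law of a pairwise distance. If $\inner{\hat u}{\hat u'}\sim\mathcal{C}_d$, the three laws coincide and the terms cancel.

\section*{LLM Usage Statement}
This note was written by Claude, an AI model built by Anthropic. Its proofs have not been machine-checked.

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Related work}
\label{app:related}

The representation of an invariant vector as its magnitude times an independent uniform direction goes back to Schoenberg~\cite{schoenberg}; see also \cite[Chapter~2]{fang}. The proof by conditioning on the magnitude is in \cite{kariya,muirhead}. The proof by Haar averaging is written out, for matrices, in \cite[Lemma~5.2]{gamboa}. Lyons and Zumbrun~\cite{lyons} prove the Cram\'er--Wold theorem without Fourier transforms, by an argument longer than the one needed here for balls. The Wristband loss~\cite{wristband} rests on an equivalent form of Theorem~\ref{thm:polar}, and its written proof takes the Gaussian decomposition as known.

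The ingredients of our proof are old. The exchange in \eqref{eq:swap} adapts Schoenberg's. Observation \eqref{eq:turn} is standard and is used, for example, in \cite{pronzato}, where the decomposition is the definition of spherical symmetry. Lemma~\ref{lem:balls} is folklore. Fubini's theorem on small balls is also the method of Christensen's uniqueness theorem~\cite{christensen}, and distances to a fixed center are used to compare laws in \cite{heller}. Our contribution is the combination. We know of no earlier source for it, although for so classical a theorem one may exist.

Jiang and Pham~\cite[Proposition~1]{jiang} prove the converse in Theorem~\ref{thm:inner} with the Lebesgue differentiation theorem. It also follows from earlier work of Tan~\cite[Theorem~2.7]{tan} on moment tensors. Comparing three laws of pairwise distances is an idea of Maa, Pearl and Bartoszy\'nski~\cite{maa}. The expansion \eqref{eq:square} is the usual one behind kernel two-sample tests~\cite{anderson,gretton}. None of these results is assumed below.

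\section{Proofs}

\subsection{The Gaussian polar decomposition}
\label{app:polar}

Call a random vector $w$ \emph{spherical} if $Hw\eql w$ for every orthogonal matrix $H$. A constant multiple of a uniform direction is spherical. So is a standard Gaussian, because its density depends only on the norm. For spherical $w$ and fixed $x,y\in\reals^d$,
\begin{equation}
    \norm{w-x}\eql\norm{w-y}
    \qquad\text{whenever }\norm{x}=\norm{y}.
    \label{eq:turn}
\end{equation}
Indeed, if $x\neq y$, the reflection $H$ in the hyperplane $(x-y)^\perp$ maps $x$ to $y$, so $\norm{w-x}=\norm{Hw-y}$.

\begin{lemma}[Balls determine a law]
\label{lem:balls}
Let $v,w$ be random vectors in $\reals^d$. Suppose that, for each $\varepsilon>0$, we have $\Prob(\norm{v-x}\leq\varepsilon)=\Prob(\norm{w-x}\leq\varepsilon)$ for almost every $x$. Then $v\eql w$.
\end{lemma}

\begin{proof}
Let $z$ be uniform in the unit ball and independent of $v$ and $w$, and let $V_\varepsilon$ be the volume of a ball of radius $\varepsilon$. By Fubini's theorem, $w+\varepsilon z$ has the density $x\mapsto\Prob(\norm{w-x}\leq\varepsilon)/V_\varepsilon$, and likewise for $v$. Hence $\E f(v+\varepsilon z)=\E f(w+\varepsilon z)$ for every bounded continuous $f$. As $\varepsilon\to0$, dominated convergence gives $\E f(v)=\E f(w)$.
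\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polar}]
Take $g\sim\gauss$ and an independent $a$, uniform on $S^{d-1}$. Write $g=R\hat g$, where $R=\norm{g}\sim\chi_d$ is almost surely positive.

\medskip\noindent
\textbf{The vectors $g$ and $Ra$ have the same law.}
For every fixed $x\in\reals^d$, with $t=\norm{x}$,
\begin{equation}
    \norm{g-x}\;\eql\;\norm{R\hat g-ta}\;=\;\norm{Ra-t\hat g}\;\eql\;\norm{Ra-x}.
    \label{eq:swap}
\end{equation}
The first step is \eqref{eq:turn} for $w=g$, conditionally on $a$. The second holds because both sides have the square $R^2+t^2-2Rt\inner{\hat g}{a}$. The third is \eqref{eq:turn} for $w=Ra$, conditionally on $g$; this conditioning fixes $R$ and $\hat g$ and leaves $a$ uniform. Lemma~\ref{lem:balls} now gives $g\eql Ra$.

\medskip\noindent
\textbf{Both implications follow.}
The map $x\mapsto(\norm{x},x/\norm{x})$ is a homeomorphism from $\reals^d\setminus\{0\}$ onto $(0,\infty)\times S^{d-1}$. It sends $u$ to $(\rho,\hat u)$ and $Ra$ to $(R,a)$. Therefore
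\[
    u\eql g
    \quad\Longleftrightarrow\quad
    u\eql Ra
    \quad\Longleftrightarrow\quad
    (\rho,\hat u)\eql(R,a).
\]
The law of $(R,a)$ is the product of $\chi_d$ and the uniform law, so the last condition is exactly (i)--(iii).
\end{proof}

\begin{remark}[The results that are usually quoted become consequences]
\label{rem:general}
To get $g\eql Ra$, we used only that $g$ is spherical and almost surely nonzero. The same lines therefore prove \cite[Theorem~1.5.6]{muirhead}. When $\norm{g}=1$ they give $g\eql a$, which is the uniqueness of the invariant law on the sphere.
\end{remark}

\begin{remark}[The density of $\chi_d$]
\label{rem:chi}
The proof does not need this density, but it is quick to recover. Since $V_r=V_1r^d$, the norm maps Lebesgue measure on $\reals^d$ to a constant multiple of $r^{d-1}\,\mathrm{d}r$. The Gaussian density is proportional to $e^{-\norm{x}^2/2}$, so $\chi_d$ has density proportional to $r^{d-1}e^{-r^2/2}$ on $(0,\infty)$.
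\end{remark}

\subsection{Inner products of independent directions}
\label{app:inner}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Take $a,a'$ uniform on $S^{d-1}$, with $\hat u,\hat u',a,a'$ independent. Let $e_1$ be the first basis vector. Applying \eqref{eq:turn} to $w=a$, conditionally on $\hat u$ or on $a'$, gives
\begin{equation}
    \norm{a-\hat u}\eql\norm{a-e_1}\eql\norm{a-a'}.
    \label{eq:cross}
\end{equation}
Unit vectors satisfy $\norm{x-y}^2=2-2\inner{x}{y}$, so the law of their distance and the law of their inner product determine each other.

\medskip\noindent
\textbf{Uniform directions have inner product $\mathcal{C}_d$.}
By \eqref{eq:cross} and Theorem~\ref{thm:polar}, $\inner{a}{a'}\eql a_1\eql g_1/\norm{g}$ for $g\sim\gauss$. Put $T=\norm{(g_2,\dots,g_d)}\sim\chi_{d-1}$. Given $T=r$, the ratio $\tau=g_1/T$ has density $(2\pi)^{-1/2}\,r\,e^{-r^2\tau^2/2}$. By Remark~\ref{rem:chi}, its unconditional density is proportional to
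\[
    \int_0^\infty r^{d-1}e^{-(1+\tau^2)r^2/2}\,\mathrm{d}r\;\propto\;(1+\tau^2)^{-d/2}.
\]
For $s=g_1/\norm{g}$ we have $\tau=s/\sqrt{1-s^2}$. Thus $1+\tau^2=(1-s^2)^{-1}$ and $\mathrm{d}\tau/\mathrm{d}s=(1-s^2)^{-3/2}$, and $s$ has density proportional to $(1-s^2)^{(d-3)/2}$.

\medskip\noindent
\textbf{No other law has this property.}
Suppose that $\inner{\hat u}{\hat u'}\sim\mathcal{C}_d$. By the first part and \eqref{eq:cross}, the distances $\norm{\hat u-\hat u'}$, $\norm{\hat u-a}$ and $\norm{a-a'}$ have the same law. Fix $\varepsilon>0$, and put
\[
    p(x)=\Prob(\norm{\hat u-x}\leq\varepsilon),
    \qquad
    q(x)=\Prob(\norm{a-x}\leq\varepsilon).
\]
Let $\kappa(r)\leq V_\varepsilon$ be the volume of the intersection of two balls of radius $\varepsilon$ whose centers are $r$ apart. By independence and Fubini's theorem, $\int pq\,\mathrm{d}x=\E\,\kappa(\norm{\hat u-a})$, and similarly for $p^2$ and $q^2$. Hence
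\begin{equation}
    \int(p-q)^2\,\mathrm{d}x
    =\E\,\kappa(\norm{\hat u-\hat u'})-2\,\E\,\kappa(\norm{\hat u-a})+\E\,\kappa(\norm{a-a'})=0.
    \label{eq:square}
\end{equation}
So $p=q$ almost everywhere. Since $\varepsilon$ was arbitrary, Lemma~\ref{lem:balls} gives $\hat u\eql a$.
\end{proof}

\end{document}
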